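# How Long Can Pairwise Masks Be Reused? A Sharp Secrecy Threshold for Task Push to Random Worker Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the task push scheme PPAB of Xu, Xiao, Wu, and Sun, a random group of $N$ out of $n$ workers reports its decisions in each period, hidden by pairwise masks that are never refreshed. We ask how long such masks reveal nothing beyond the group sums. We treat the masks as independent uniform symbols modulo a prime, assume a platform that colludes with no worker, fix $N\ge5$, and let $n\to\infty$. We then find a sharp threshold at $c_N^*\binom n2$ periods, where $c_N^*$ is an explicit constant defined through percolation on the complete graph $K_N$. Below the threshold, the masks are perfectly secret with high probability, provided the prime is at least a suitable power of $n$. Above it, every protocol that uses only the keys inside the current group leaks $\Omega(n^2)$ symbols about uniform inputs, even if it is nonlinear and knows all groups in advance. For primes tending to infinity, we compute the least possible leakage up to $o(n^2)$ and show that the unrefreshed masks attain it. For large $N$, a mask is used about $N/2$ times on average before anything leaks.

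**Index Terms**—Spatial crowdsourcing, Secure aggregation, Key reuse, Sparse random matrices, Phase transition.

## 1 Introduction

A spatial crowdsourcing platform learns the popularity of a task by pushing it to workers and counting how many accept. The platform needs this count, but each individual decision is private. The PPAB scheme [1] protects the decisions with pairwise masks. Every two workers derive a shared number, called a salt, from their Diffie-Hellman key. Within the group chosen for a period, one of the two adds the salt to its decision and the other subtracts it, so the salts cancel in the sum.

In this paper, we study what happens over many periods. As specified in [1, Sec. 3.2], a salt depends only on the two workers' long-term keys, so a pair that meets again uses the same salt again. The analysis in [1] verifies that the salts cancel, but does not consider their reuse. With random groups, the first reuse occurs after $\Theta(n)$ periods. However, every upload is covered by $N-1$ salts, and a repeated salt need not expose anything. How many periods can pass before the platform learns more than the sums? We call this the Mask Lifetime problem. It presents three challenges.

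First, secrecy depends on the rank of a sparse random matrix whose columns are pairs of workers and whose rows come in overlapping blocks. Known rank formulas do not cover this matrix.

Second, perfect secrecy requires the rank to be exactly full, over a finite field. A single linear relation among $\Theta(n^2)$ rows is already a leak.

Third, a better protocol might assign salts to periods in advance or encode them nonlinearly. A proof of optimality has to cover these possibilities.

Earlier work determines the key material needed for one sum [4], or regenerates masks in each round under computational assumptions [5]. To our knowledge, the lifetime of a fixed set of masks under random participation has not been determined. Our contributions are as follows. All concern uniformly random groups of fixed size, ideal salts, and a non-colluding platform.

- For $N\ge3$ and primes tending to infinity, we compute the asymptotic leakage of the static masks. No protocol using only the salts inside the current group does better (Theorem 1).
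- For $N\ge5$ and sufficiently large primes, we locate the threshold for perfect secrecy at $c_N^*\binom n2$ periods (Theorem 2). The condition $N\ge5$ is necessary.
- We prove that $(N-1)c_N^*=1-(1+o(1))\mathrm e^{-N/2}$ as $N\to\infty$ (Theorem 3). Thus random groups lose only an exponentially small fraction of the lifetime available to any designed schedule.

Sec. 2 gives the model, and Sec. 3 describes the mechanism. Sec. 4 contains the analysis, and Sec. 5 compares the resulting lifetimes. Secs. 6–8 cover related work, limitations, and conclusions. The longer proofs are in the Appendix.

## 2 Model and Problem

### 2.1 System Overview

We consider one task here and return to several tasks in Corollary 1.

**Definition 1** (Schedule)**.** The workers are $1,\dots,n$, and $E$ is the set of their $m=\binom n2$ pairs. A schedule is a sequence $W_1,\dots,W_T$ of groups of $N$ workers. In a random schedule, the groups are independent and uniform.

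**Definition 2** (Salts and inputs)**.** Let $q$ be a prime. Each pair $u<v$ shares an independent uniform salt $r_{uv}\in\mathbb F_q$, and we set $r_{vu}=-r_{uv}$. Worker $u\in W_t$ has an input $x_{t,u}\in\mathbb F_q$, and the inputs are independent of the salts. The platform must learn $s_t=\sum_{u\in W_t}x_{t,u}$.

Unless stated otherwise, $N$ is fixed and $n\to\infty$. "With high probability" (w.h.p.) refers to the draw of the schedule.

### 2.2 Security Model

As in [1], the platform is semi-honest and does not collude with workers. It knows the schedule and sees all uploads $y$.

**Definition 3** (In-group protocol)**.** In period $t$, each $u\in W_t$ uploads a function of its inputs, its private coins, and its salts $r_{uv}$ with $v\in W_t$. The uploads of period $t$ must always determine $s_t$. The functions may have any finite ranges and may depend on the whole schedule.

**Definition 4** (Leakage)**.** On a given schedule, the leakage of a protocol is $I(x;y\mid s)$, with $x$ uniform and logarithms to base $q$. Its infimum over in-group protocols is $L_q^{\rm opt}$. A protocol is *perfectly secret* if its leakage is zero.

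Perfect secrecy means that the law of $y$ given $x$ depends only on $s$. It therefore protects inputs with any distribution, including binary decisions.

### 2.3 Problem Formulation

We seek the leakage on a random schedule with $T\approx cm$ periods. Let $\kappa(p)$ be the expected number of components of the random graph $G(N,p)$, and let $\omega(p)=1-p+p\ln p$. The answer is expressed through

$$\Lambda_N(c)=\max_{0\le p\le1}\big\{c(\kappa(p)-1)-\omega(p)\big\},\qquad c_N^*=\inf_{0\le p<1}\frac{\omega(p)}{\kappa(p)-1}.\tag{1}$$

The expression in braces vanishes at $p=1$. Hence $\Lambda_N(c)=0$ for $c\le c_N^*$, and $\Lambda_N(c)>0$ for $c>c_N^*$. Taking $p=0$ gives $c_N^*\le1/(N-1)$.

## 3 Scheme Design

### 3.1 Static Mask Mechanism

The *static masks* are those of [1, Eq. (6)], computed modulo $q$:

$$y_{t,u}=x_{t,u}+\sum_{v\in W_t\setminus\{u\}}r_{uv}.\tag{2}$$

This is an in-group protocol. It needs no counter and no knowledge of other periods.

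### 3.2 Relations Among Masks

The masks of a period sum to zero, so we may omit that of the worker $\min W_t$. The remaining masks form a vector $\Gamma r$. Here $\Gamma$ is a $T(N-1)\times m$ matrix with $N-1$ nonzero entries in each row, all equal to $\pm1$.

A *relation* over a field $\mathbb F$ is a vector in the left kernel of $\Gamma$. Equivalently, it is a family of functions $f_t:W_t\to\mathbb F$ with $f_t(\min W_t)=0$ and

$$\sum_{t:\ u,v\in W_t}\big(f_t(u)-f_t(v)\big)=0\quad\text{for all }u<v.\tag{3}$$

Group $t$ is *involved* if $f_t\neq0$ in some relation. We write $\ell_q$ and $\ell_{\mathbb Q}$ for the dimensions of the spaces of relations over $\mathbb F_q$ and $\mathbb Q$. A relation over $\mathbb F_q$ gives the platform the value $\sum_t f_t\cdot x_t=\sum_t f_t\cdot y_t$.

### 3.3 A Straightforward Example

Take the groups $\{1,2,3\}$, $\{1,3,4\}$, $\{1,4,5\}$, $\{1,2,5\}$. The first three have no relation, although they reuse $r_{13}$ and $r_{14}$. Over all four periods, the masks of worker 1 are

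$$r_{12}+r_{13},\quad r_{13}+r_{14},\quad r_{14}+r_{15},\quad r_{12}+r_{15}.$$

Their alternating sum vanishes, so the platform learns $x_{1,1}-x_{2,1}+x_{3,1}-x_{4,1}$.

A protocol that knows this schedule can avoid the leak. It gives the four groups the disjoint spanning trees $\{12,23\}$, $\{13,34\}$, $\{14,45\}$, $\{15,25\}$, and masks only along those pairs. So static masks are not optimal on every schedule. We show that they are asymptotically optimal on random ones.

## 4 Performance Analysis

### 4.1 Security Analysis

The three lemmas in this subsection hold for every schedule.

**Lemma 1.** *The leakage of the static masks is $\ell_q$. If the inputs are instead independent Bernoulli$(\mu)$ decisions and $q>N$, then $I(x;y\mid s)\ge2\mu(1-\mu)\ell_q/(N-1)$ bits.*

*Proof.* Let $x'$ consist of the inputs indexed by the rows of $\Gamma$. Given $s$, the vector $x'$ is uniform, and $y$ is equivalent to $x'+\Gamma r$. The leakage is therefore $T(N-1)-\operatorname{rank}\Gamma=\ell_q$.

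Adding a group raises $\ell_q$ by at most $N-1$. So for at least $\ell_q/(N-1)$ periods $t$, some relation has $f_t$ as its last nonzero member. For such a $t$, the uploads and the earlier inputs determine $f_t\cdot x_t$. By the chain rule, $I(x;y\mid s)$ is at least the sum of $H(f_t\cdot x_t\mid s_t)$ over these periods.

Choose $u,v$ with $f_t(u)\ne f_t(v)$, and condition on $x_{t,u}+x_{t,v}$ and the other decisions. With probability $2\mu(1-\mu)$ this sum is 1, and then $f_t\cdot x_t$ takes two equally likely values. □

For $P\subseteq E$, let $\kappa_t(P)$ be the number of components of the graph that $P$ induces on $W_t$. Define

$$D=\max_{P\subseteq E}\Big\{\sum_{t=1}^T(\kappa_t(P)-1)-|E\setminus P|\Big\}.\tag{4}$$

**Lemma 2.** *For every prime $q$, $L_q^{\rm opt}\ge D$.*

*Proof.* Fix a protocol and a set $P$. Let $r^{\rm out}$ denote the salts outside $P$, and let $C$ be a component in $W_t$. Once $r^{\rm out}$ is fixed, the period-$t$ uploads of $C$ and of $W_t\setminus C$ depend on disjoint sets of independent variables.

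Suppose two outcomes agree on $r^{\rm out}$ and $y$ but differ in $\sum_{u\in C}x_{t,u}$. In the first outcome, replace the variables of $C$ by those of the second. This changes $s_t$ without changing the period-$t$ uploads, which contradicts correctness.

Hence $(y,r^{\rm out})$ determines the vector $Z$ of all component sums, and

$$\sum_t(\kappa_t(P)-1)=H(Z\mid s)\le I(x;y,r^{\rm out}\mid s)\le I(x;y\mid s)+|E\setminus P|.\qquad\square$$

**Lemma 3.** *For a schedule of $k$ groups, $0\le\ell_q-\ell_{\mathbb Q}\le kN\ln N/\ln q$.*

*Proof.* Reduction modulo $q$ cannot raise the rank. Take a largest nonsingular square submatrix of $\Gamma$ over $\mathbb Q$. By Hadamard's inequality, its determinant has absolute value at most $N^{kN}$. Its corank modulo $q$ is at least $d=\ell_q-\ell_{\mathbb Q}$, so the Smith normal form shows that $q^d$ divides the determinant. □

### 4.2 Leakage Analysis

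**Theorem 1.** *Fix $N\ge3$ and $c>0$, and take a random schedule with $T/m\to c$. Then $D/m$ and $\ell_{\mathbb Q}/m$ converge to $\Lambda_N(c)$ in probability and in mean. For any sequence of primes $q\to\infty$, so do $\ell_q/m$ and $L_q^{\rm opt}/m$.*

*Proof Sketch:* Around a typical pair, the schedule looks like a tree of copies of $K_N$. We view each copy as an electrical network and bound $\ell_{\mathbb Q}$ from above by a recursion on effective resistances. Foster's theorem evaluates this bound. The same recursion produces a set $P$ that gives a matching lower bound in (4). The full proof is in Appendix A.1.

### 4.3 Perfect Secrecy and Lifetime

Below $c_N^*$, Theorem 1 still allows $o(n^2)$ relations. To exclude them, we first rule out relations on few groups.

**Lemma 4.** *For each $N\ge5$ there is $\delta>0$ with the following property. W.h.p., a random schedule with $T\le m/(N-1)$ has no relation over $\mathbb F_2$ with between $1$ and $\delta n^2$ nonzero members.*

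The proof is in Appendix A.2.

**Theorem 2.** *Fix $N\ge5$ and take a random schedule.*

*(a) For $0<c<c_N^*$ there is $C=C(N,c)$ such that, for $T\le cm$ and any sequence of primes $q\ge n^C$, the static masks are perfectly secret w.h.p. The same holds if $q$ is an independent uniformly random prime in $[n^3,2n^3]$, with the probability also taken over $q$.*

*(b) Let $T/m\to c>c_N^*$. W.h.p., for every prime $q$, every in-group protocol leaks at least $(\Lambda_N(c)-o(1))m=\Omega(n^2)$ symbols. For $q>N$ and fixed $\mu\in(0,1)$, the static masks also leak $\Omega(n^2)$ bits about independent Bernoulli$(\mu)$ decisions.*

*Proof.* Part (b) follows from Theorem 1 and Lemmas 1–3. For (a), choose $c<c_1<c_2<c_N^*$ and put $T_i=\lfloor c_im\rfloor$.

*Step 1: w.h.p. the first $T_1$ groups have no rational relation.* Let $a_t$ be the probability that group $t$ is involved over $\mathbb Q$ among the first $t$ groups. By exchangeability, this is also the probability that group 1 is involved, so $a_t$ is nondecreasing. If group $t$ is involved, its arrival raises $\ell_{\mathbb Q}$. Theorem 1 therefore gives

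$$(T_2-T_1)\,a_{T_1}\le\mathbb E\,\ell_{\mathbb Q}(W_1,\dots,W_{T_2})=o(m).$$

By Markov's inequality, w.h.p. at most $\delta n^2$ of the first $T_1$ groups are involved. A nonzero rational relation, scaled to have coprime integer entries, reduces to a nonzero relation over $\mathbb F_2$ on these groups. Lemma 4 excludes this.

Thus w.h.p. $\Gamma$ has full row rank over $\mathbb Q$. A nonzero maximal minor has absolute value $\mathrm e^{O(n^2)}$, and so has $O(n^2)$ prime factors. The interval $[n^3,2n^3]$ contains $\Omega(n^3/\ln n)$ primes, which proves the claim for a random prime.

*Step 2: a prescribed prime.* Start from $T_1$ random groups, and delete uniformly chosen groups one at a time until $T$ remain. The survivors form a random schedule. Condition on an initial schedule with $\ell_{\mathbb Q}=0$.

At any stage, suppose $k$ of the remaining groups are involved over $\mathbb F_q$. These groups carry all current relations over $\mathbb F_q$ and none over $\mathbb Q$. Lemma 3, applied to them alone, gives $k\ge\ell_q\ln q/(N\ln N)$.

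Deleting an involved group lowers $\ell_q$, and no deletion raises it. Each deletion therefore multiplies $\mathbb E\ell_q$ by at most $\exp(-\ln q/(T_1N\ln N))$. At the end,

$$\Pr(\ell_q>0)\le NT_1\,q^{-(1-T/T_1)/(N\ln N)}.$$

This tends to zero for $q\ge n^C$ with $C=3N\ln N/(1-c/c_1)$. □

For $N\le4$, part (a) fails for every $c>0$. Among $\lfloor cm\rfloor$ groups, two coincide with probability bounded away from zero, and a repeated group gives a relation.

**Theorem 3.** *For $N\ge3$, $\frac14\le(N-1)c_N^*\le1-\mathrm e^{-N/2}$. As $N\to\infty$, $(N-1)c_N^*=1-(1+o(1))\mathrm e^{-N/2}$.*

The proof is in Appendix A.3. We now apply Theorem 2 to PPAB.

**Corollary 1.** *Run PPAB with a fixed number of tasks, and with $N,T,q$ as in Theorem 2(a). Suppose each pair holds one independent uniform salt per task, and groups are drawn uniformly and independently across periods. W.h.p., the platform's view given the groups has exactly the law it would have with fresh salts in every period.*

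*Proof.* Draw in advance the group that each task would receive in each period. By a union bound, w.h.p. every task's schedule has $\ell_q=0$. The mask vectors of all tasks and periods are then independent and uniform subject to having sum zero, as they are with fresh salts. The salts enter the execution only through these vectors, so adaptive task selection does not affect the conclusion. □

Some separation between tasks is needed. If two tasks are pushed to the same group with the same salts, subtracting a worker's two uploads reveals the difference of its two decisions.

## 5 Performance Evaluation

Our evaluation is analytic, and we report no simulations. Table 1 compares the lifetimes for fixed $N\ge5$. The first row is the birthday bound, and the second counts pairs. The last row is Lemma 2 with $P=\emptyset$.

TABLE 1. Number of periods supported by one salt per pair

| Protocol | Schedule | Periods |
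|---|---|---|
| Eq. (2), stopped at the first reuse | random | $\Theta(n)$ |
| Eq. (2), with no reuse | any | at most $m/\binom N2$ |
| **Eq. (2), with $q$ as in Theorem 2(a)** | **random** | **threshold $c_N^*m$** |
| Any in-group protocol | random | at most $(c_N^*+o(1))m$ |
| Any in-group protocol | any | at most $m/(N-1)$ |

Approximate evaluation of (1) gives $(N-1)c_N^*\approx0.887$ for $N=5$ and $0.993$ for $N=10$. For the default group size $N=30$ of [1], the threshold is about $n^2/58$ periods. By then, a salt has been used about 15 times on average.

## 6 Related Work

We review three lines of work.

**Secure Aggregation**: Cancelling pairwise masks go back to Chaum [2] and underlie the protocol of Bonawitz *et al.* [3]. Flamingo [5] reuses one setup over many rounds by deriving new pseudorandom masks, so its guarantee is computational. So *et al.* [6] study what the sums themselves reveal over many rounds. We study what the uploads reveal beyond the sums when the masks never change.

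**Information-theoretic Key Requirements**: The closest result is due to Zhao and Sun [4]. They show that one secure sum of $N$ inputs needs $N-1$ key symbols, and that without collusion it is feasible exactly when the key hypergraph is connected. Lemma 2 extends this obstruction to many groups competing for the same keys. The quantity $D$ is the deficiency in the classical matroid union formula for packing one spanning tree per group. Theorem 2 determines when this competition first forces a leak under random participation, and shows that uncoordinated masks last until then.

**Ranks of Sparse Random Matrices**: Rank formulas are known for matrices from configuration models [7]. Our upper bound follows the local method of Bordenave, Lelarge, and Salez [8], including their monotone iteration, and its use by Linial and Peled [9] for the real homology of random complexes. In [9], a face contributes one constraint. Here a group contributes a whole electrical network. Our choice of $P$ is a form of warning propagation.

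The passage from few relations to none follows the strategy of [9]. The count over $\mathbb F_2$ in Lemma 4 is in the spirit of Calkin [10], with additional work because the columns are pairs. The deletion step in Theorem 2 is a version of Karger's matroid sampling argument [11]. Peled [12] also uses random deletion in his study of rigidity.

## 7 Discussion

First, Theorem 2(a) needs a large prime. We do not know whether the threshold is the same modulo 2, although the converse holds there. The results are asymptotic and give no failure probability for a specified pool size.

Second, we do not treat collusion, dropouts, or protocols that relay salts from outside the current group. Perfect secrecy also leaves the sums visible, and these can expose preferences that persist over time [6].

Finally, a deployment that accepts computational security can include the task and period in the seed of each salt. Our results describe what holds without that change, and they also apply when the salts are true one-time pads.

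## 8 Conclusion

For random groups of fixed size $N\ge5$ and a large prime modulus, ideal pairwise masks remain perfectly secret against a non-colluding platform up to a threshold of $c_N^*\binom n2$ periods. No in-group protocol has a higher threshold, and none leaks asymptotically less beyond it.

# APPENDIX

## A.1 Proof of Theorem 1

Put $B=\binom N2$, $\lambda=cB$, and $\Phi(p)=c(\kappa(p)-1)-\omega(p)$. Let $\beta(p)$ be the probability that the ends of a fixed pair $e$ are not connected in $G(N,p)-e$. Adding $e$ removes a component exactly on this event, so

$$\kappa'(p)=-B\beta(p),\qquad\Phi'(p)=-\lambda\beta(p)-\ln p.$$

Call $p$ *balanced* if $p=\mathrm e^{-\lambda\beta(p)}$. Interior critical points of $\Phi$ are balanced, and so is $p=1$, because $N\ge3$. Since $\Phi'(0^+)=+\infty$, the maximum $\Lambda_N(c)$ is attained at a balanced point.

We use three facts about a finite network with conductances $X_e\ge0$ [13].

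- *Thomson's principle.* The effective resistance between two vertices is the minimum of $\sum_e r_e^2/X_e$ over unit flows between them on the positive edges. It is infinite if there is no such flow.
- *Dirichlet's principle.* Its reciprocal is the minimum of $\sum_{uv}X_{uv}(V_u-V_v)^2$ over $[0,1]$-valued potentials equal to 0 and 1 at the two vertices. So the reciprocal is continuous and nondecreasing in the conductances.
- *Foster's theorem.* Summed over the positive edges, $X_e$ times the effective resistance between the ends of $e$ equals the number of vertices minus the number of components of the graph of positive edges.

**Step 1: local structure.** Define a random tree rooted at a pair. Every pair has an independent Poisson$(\lambda)$ number of child groups. A child group consists of that pair and $N-2$ new workers, and its other $B-1$ pairs belong to the next generation.

Explore the schedule from a fixed pair for a fixed number $d$ of generations. Each undiscovered group contains the current pair with probability $(1+o(1))B/m$. While boundedly many workers have been seen, the probability that a group found at this step contains a further old worker, or that two such groups share a new one, is $O(1/n)$.

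The exploration therefore converges in total variation to the first $d$ generations of the tree. Likewise, the exploration from $W_1$ converges to a root group with an independent tree on each of its pairs.

**Step 2: an upper bound.** Over $\mathbb R$, $\ker\Gamma$ consists of the antisymmetric $r$ that have zero divergence within every group. Let $\Pi$ be the orthogonal projection onto this space. Then $\dim\ker\Gamma=\sum_e\Pi_{ee}$, and

$$1/\Pi_{ee}=\min\{\|r\|^2:\ r\in\ker\Gamma,\ r_e=1\},$$

where an empty minimum is $\infty$. Discarding groups can only increase $\Pi_{ee}$.

Let $h_d$ be the value of $\Pi_{ee}$ at the root of the tree truncated after $d$ generations. Then $h_0=1$, and $h_d$ decreases to a limit $h$.

If $r_e=1$, every child group of $e$ must return a unit flow through its other pairs. A flow $a$ on such a pair $e'$ costs $a^2/h_d(e')$, including the cost in its subtree. Thomson's principle gives

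$$h_{d+1}=\Big(1+\sum_gR_g\Big)^{-1}.\tag{5}$$

Here $g$ ranges over the child groups, and $R_g$ is the resistance between the ends of $e$ in $g-e$ with conductances $h_d(e')$. By continuity, $h$ satisfies the same recursion.

Since $\ell_{\mathbb Q}=T(N-1)-m+\dim\ker\Gamma$, letting $n\to\infty$ and then $d\to\infty$ yields

$$\limsup\mathbb E\ell_{\mathbb Q}/m\le c(N-1)-1+\mathbb Eh.\tag{6}$$

**Step 3: evaluating the bound.** For a law $\pi$ on $[0,1]$, let $\mathcal F\pi$ be the law of the right side of (5) when the conductances are independent with law $\pi$. The map $\mathcal F$ preserves stochastic order. If $\pi$ gives mass $p$ to $(0,1]$, then $\mathcal F\pi$ gives it mass $\mathrm e^{-\lambda\beta(p)}$.

Suppose $p$ is balanced. Let $X\sim\pi$, $X'\sim\mathcal F\pi$, and a resistance $R$ built from $\pi$ be independent. When all $R_g$ are finite, the right side of (5) equals $1-\sum_gR_g/(1+\sum_{g'}R_{g'})$. A Poisson$(\lambda)$ variable $J$ satisfies $\mathbb E[J\,\chi(J-1)]=\lambda\mathbb E\chi(J)$ for bounded $\chi$. Hence

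$$\mathbb EX'=p-\lambda\,\mathbb E\Big[\frac{X'R}{1+X'R};\ R<\infty\Big].\tag{7}$$

Now apply Foster's theorem to $K_N$ with independent conductances of law $\pi$. An edge contributes $XR/(1+XR)$ if $R<\infty$, and contributes $\mathbf 1\{X>0\}$ otherwise. Therefore

$$\mathbb E\Big[\frac{XR}{1+XR};\ R<\infty\Big]=\frac{N-\kappa(p)}B-p\beta(p).\tag{8}$$

The integrand increases with $X$, and $\lambda\beta(p)=-\ln p$. So if $\mathcal F\pi$ is stochastically at most $\pi$, then (7) and (8) give

$$c(N-1)-1+\mathbb EX'\ge\Phi(p),\tag{9}$$

with equality if $\mathcal F\pi=\pi$.

The law of $h$ is a fixed point of $\mathcal F$. Thus $p^*=\Pr(h>0)$ is balanced, and the right side of (6) equals $\Phi(p^*)$.

Let $p$ be any balanced point, and put $\pi_0=\text{Bernoulli}(p)$ and $\pi_d=\mathcal F^d\pi_0$. Every $\pi_d$ gives mass $p$ to $(0,1]$. Hence $\pi_1$ is stochastically at most $\pi_0$, and the sequence decreases. Moreover, $\pi_d$ is stochastically at most the law of $h_d$. By (9), $c(N-1)-1+\mathbb Eh_d\ge\Phi(p)$ for all $d\ge1$. It follows that $\Phi(p^*)\ge\Phi(p)$, and so $\Phi(p^*)=\Lambda_N(c)$.

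**Step 4: a matching set $P$.** Fix $d$ and $\eta>0$. Call a pair $e'$ of a group $g$ *free for $g$* if, after deleting $g$, the $d$-generation exploration from $e'$ is a tree with $h_d\ge\eta$. Say that $g$ *claims* one of its pairs $e$ if its other free pairs do not connect the ends of $e$. Let $P$ consist of the pairs claimed by at most one group. By symmetry, for any fixed pair $e$,

$$\mathbb ED/m\ge(T/m)\big(\mathbb E\kappa_1(P)-1\big)-\Pr(e\notin P).$$

Both terms depend on boundedly many generations, so by Step 1 they converge to their values on the trees. Next let $d\to\infty$ and then $\eta\to0$. The indicators $\mathbf 1\{h_d\ge\eta\}$ converge almost surely to $\mathbf 1\{h>0\}$. By bounded convergence, we may compute with "free" meaning $h>0$. By (5), a pair is then free for its parent group exactly when none of its child groups claims it.

At a root pair, the number of claims is Poisson with mean $\lambda\beta(p^*)=-\ln p^*$. The probability of at least two claims is $\omega(p^*)$.

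At a root group, the free pairs form a graph $G\sim G(N,p^*)$. A free pair can be claimed only by the root, so it lies in $P$. Any other pair is claimed by a child. If such a pair lies in $P$, the root does not claim it, so its ends are connected in $G$. Thus $P$ and $G$ have the same components in the root group, and

$$\liminf\mathbb ED/m\ge c(\kappa(p^*)-1)-\omega(p^*)=\Lambda_N(c).$$

**Step 5: conclusion.** Lemmas 1–3 give, for every prime $q$,

$$D\le L_q^{\rm opt}\le\ell_q\le\ell_{\mathbb Q}+TN\ln N/\ln q.\tag{10}$$

In particular $D\le\ell_{\mathbb Q}$, so $\mathbb ED/m$ and $\mathbb E\ell_{\mathbb Q}/m$ both converge to $\Lambda_N(c)$. Replacing one group changes $D$ or $\ell_{\mathbb Q}$ by at most $N-1$. By the Efron–Stein inequality, their variances are $O(m)$. This proves the first assertion, and (10) gives the second. □

## A.2 Proof of Lemma 4

Over $\mathbb F_2$, a nonzero $f_t$ is a split of $W_t$ into two nonempty sides. Condition (3) says that the resulting complete bipartite graphs cover every pair an even number of times. Let $Z_k$ be the expected number of relations with exactly $k$ nonzero members. We show that $\sum_{1\le k\le\delta n^2}Z_k\to0$.

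**Step 1: bounded $k$.** Every worker in one of the $k$ groups lies on an edge of that group's bipartite graph, and so belongs to a second of the groups. The groups therefore span at most $Nk/2$ workers. For fixed $k$, this has probability $O(n^{-Nk/2})$. Hence $Z_k=O(n^{2k-Nk/2})\to0$, since $N\ge5$.

**Step 2: reduction to moments.** Give the pairs independent uniform signs $A_{uv}=A_{vu}$. For $1\le a\le N/2$, let $\varphi_a$ be the average of $\prod_{u\in S,v\in S'}A_{uv}$ over disjoint sets $S,S'$ of sizes $a$ and $N-a$. Summing this product over the splits of a group and averaging over the group gives

$$\psi=N\varphi_1+\sum_{a\ge2}b_a\varphi_a,\qquad b_a\ge0,\quad\sum_a b_a\le2^N.$$

A product of signs has mean 1 if every sign occurs an even number of times, and mean 0 otherwise. Writing $\|\cdot\|_k$ for the $L^k$ norm over the signs, we obtain

$$Z_k=\binom Tk\mathbb E\psi^k\le\big(\mathrm eT\|\psi\|_k/k\big)^k.\tag{11}$$

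We claim that for each $\xi>0$ there are $k_0$ and $\delta>0$ such that, for large $n$ and $k_0\le k\le\delta n^2$,

$$\|\varphi_a\|_k\le\frac{\xi k}{n^2}\quad(a\ge2),\qquad\|\varphi_1\|_k\le\Big(\frac1{0.63\,\mathrm e}+\xi\Big)\frac k{n^2}.\tag{12}$$

Since $NT\le Nn^2/(2(N-1))\le0.625n^2$, the base in (11) is then at most $0.625/0.63+O_N(\xi)$. This is less than 1 for small $\xi$. Step 1 and dominated convergence then finish the proof. It remains to prove (12).

**Step 3: the case $a\ge2$.** Let $n'=\lfloor(n-N)/4\rfloor$. Choose at random disjoint sets $U_1,U_2,V_1,V_2$ of size $n'$ and $S_0,S_0'$ of sizes $a-2$ and $N-a-2$. Average the sign product over

$$S=S_0\cup\{u_1,u_2\},\qquad S'=S_0'\cup\{v_1,v_2\},\qquad u_i\in U_i,\ v_i\in V_i.$$

The mean of this average over the choice of sets is $\varphi_a$. By Minkowski's inequality, it suffices to bound its norm for a fixed choice.

Condition on the signs of the pairs that meet $S_0\cup S_0'$. They contribute a global sign and one sign for each of $u_1,u_2,v_1,v_2$, which can be absorbed by flipping rows and columns. So the average has the law of $(n')^{-4}\operatorname{tr}(A_1A_2A_3A_4)$, where the $A_i$ are independent $n'\times n'$ matrices of uniform signs.

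For $k\ge2$ we use two standard bounds [14]. Khintchine's inequality gives $\|\sum_i\alpha_i\varepsilon_i\|_k\le\sqrt k\,(\sum_i\alpha_i^2)^{1/2}$ for independent signs $\varepsilon_i$. The operator norm of $A_i$ has $L^k$ norm $O(\sqrt{n+k})$.

Apply the first bound to the entries of $A_1$, and use $\|A_2A_3A_4\|_F\le n'\|A_2\|_{\rm op}\|A_3\|_{\rm op}$. This gives

$$\|\varphi_a\|_k=O\Big(\frac{\sqrt k\,(n+k)}{n^3}\Big)=\frac k{n^2}\,O\Big(\frac1{\sqrt k}+\frac{\sqrt k}n\Big),$$

which proves the first part of (12).

**Step 4: the case $a=1$.** Let $z_u$ be the mean of the $n-1$ signs at $u$, and let $\sigma_j(u)$ be the average product of $j$ distinct signs at $u$. Then $\varphi_1=n^{-1}\sum_u\sigma_{N-1}(u)$, and

$$z_u\sigma_j=\Big(1-\frac j{n-1}\Big)\sigma_{j+1}+\frac j{n-1}\sigma_{j-1}.$$

Put $w=|z_u|+\sqrt{N/(n-1)}$. Since $|z_u|w+N/(n-1)\le w^2$, induction gives $|\sigma_j|\le(1+O(1/n))w^j$ for $j<N$. Fix $\eta\in(0,1)$. Because $N-1\ge4$ and $w\le1+o(1)$, for large $n$ we have

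$$|\varphi_1|\le(1+\eta)\frac{X+Y}n+\frac{C_\eta}{n^2},\tag{13}$$

where

$$J=\{u:|z_u|>\eta\},\qquad X=\sum_{u\notin J}z_u^4,\qquad Y=\sum_{u\in J}z_u^4.$$

We use three tools.

(i) Let $z$ be a sum of at most $n-1$ independent signs, divided by $n-1$. For $0\le b\le1$, Chernoff's bound gives

$$\Pr(|z|\ge b)\le2\mathrm e^{-(n-1)\mathcal I(b)},\qquad\mathcal I(b)=\sum_{j\ge1}\frac{b^{2j}}{2j(2j-1)}.$$

Clearly $\mathcal I(b)\ge b^2/2$. Also $\mathcal I(b)\ge0.634b^4$, because the sum of the first four terms divided by $b^4$ decreases on $(0,1]$ and exceeds $0.634$ at $b=1$.

(ii) Finner's inequality [15] states that $\mathbb E\prod_uF_u\le\prod_u\|F_u\|_2$ for nonnegative functions of independent variables, provided each variable enters at most two of the functions. Hence $\mathbb E\prod_u\chi(z_u)\le(\mathbb E\chi(z_1)^2)^{n/2}$ for $\chi\ge0$.

(iii) If $V\ge0$ and $\mathbb E\mathrm e^{\theta V}\le C$, then $\|V\|_k\le(Ck!)^{1/k}/\theta=(1+o_k(1))k/(\mathrm e\theta)$. Here $o_k(1)\to0$ as $k\to\infty$, at a rate depending only on $C$.

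*Small means.* Put $\theta=1/(8\eta^2)$. Then

$$\exp\big(2\theta nz_1^4\mathbf 1\{|z_1|\le\eta\}\big)\le1+2\theta nz_1^4\,\mathrm e^{nz_1^2/4}.$$

By (i), the right side has mean $1+O(\theta/n)$. By (ii), $\mathbb E\mathrm e^{\theta nX}\le\mathrm e^{O(\theta)}$. So (iii) gives

$$\|X/n\|_k\le(1+o_k(1))\frac{8\eta^2k}{\mathrm en^2}.\tag{14}$$

*Few large means.* Choose $\zeta\in(0,\eta/4)$ with $0.63(1-2\zeta/\eta)^{-4}\le0.632$. Fix a set $J_0$ of at most $\zeta n$ workers. The variables

$$z_u'=\frac1{n-1}\sum_{v\notin J_0}A_{uv},\qquad u\in J_0,$$

are independent and identically distributed. When $J=J_0$, they satisfy $|z'_u|\ge(1-2\zeta/\eta)|z_u|\ge\eta/2$. Each $|z'_u|$ takes at most $n$ values. For large $n$, (i) therefore gives

$$\mathbb E\big[\mathrm e^{0.63nY};J=J_0\big]\le\Big(\mathbb E\big[\mathrm e^{0.632n(z')^4};|z'|\ge\eta/2\big]\Big)^{|J_0|}\le\Big(2n\,\mathrm e^{-0.001n(\eta/2)^4}\Big)^{|J_0|}.$$

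The sum over all $J_0$ is at most 2 for large $n$. By (iii),

$$\big\|\mathbf 1\{|J|\le\zeta n\}\,Y/n\big\|_k\le(1+o_k(1))\frac k{0.63\,\mathrm en^2}.\tag{15}$$

*Many large means.* By (i) and (ii), $\mathbb E\exp(n\sum_uz_u^2/8)=\mathrm e^{O(n)}$. Thus $\Pr(|J|>\zeta n)\le\mathrm e^{-\zeta\eta^2n^2/9}$ for large $n$. Since $Y\le n$,

$$\big\|\mathbf 1\{|J|>\zeta n\}\,Y/n\big\|_k\le\mathrm e^{-\zeta\eta^2n^2/(9k)}\le\frac{\eta k}{n^2}\tag{16}$$

whenever $k\le\delta n^2$ and $\delta$ is small enough.

Insert (14)–(16) into (13). Choosing $\eta$ small, then $k_0$ large and $\delta$ small, proves the second part of (12). □

## A.3 Proof of Theorem 3

Put

$$\rho(p)=\frac{N-\kappa(p)}{N-1}=\frac N2\int_0^p\beta,\qquad\text{so that}\qquad(N-1)c_N^*=\inf_{p<1}\frac{\omega(p)}{1-\rho(p)}.$$

We use the following bounds:

$$\omega(p)\ge\frac{(1-p)^2}2,\qquad(1-p)^{N-2}\le\beta(p)\le1,$$

$$1-\rho(p)\le\min\Big\{\frac1{(N-1)p},\ (1-p)(1-p^2)^{N-2}\Big\}.$$

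The bound on $\omega$ follows from $\omega(1)=\omega'(1)=0$ and $\omega''\ge1$. The lower bound on $\beta$ comes from isolating one end of the pair. For the bounds on $1-\rho$, note that the least vertex of a component not containing vertex 1 has no smaller neighbor, and has no path of length at most two to vertex 1.

In particular, $1-\rho\le2(1-p)^2$, which gives the lower bound $1/4$. At $p=\mathrm e^{-N/2}$,

$$\frac\omega{1-\rho}\le\frac{1-p-Np/2}{1-Np/2}\le1-\mathrm e^{-N/2}.$$

For the asymptotic lower bound, write

$$1-\frac\omega{1-\rho}=\frac{p(1-\ln p)-\rho}{1-\rho}.\tag{17}$$

If $p\le N^{-3}$, then $\alpha p\le\rho\le N^{-2}$, where $\alpha=(N/2)(1-N^{-2})$. Since $\max_p\{p(1-\ln p)-\alpha p\}=\mathrm e^{-\alpha}$, the quantity (17) is at most $(1+o(1))\mathrm e^{-N/2}$.

For large $N$, (17) is nonpositive on the remaining ranges:

- If $N^{-3}\le p\le8/(N-1)$, then $\rho\ge(1-\mathrm e^{-(N-1)p})/2\ge(N-1)p/18\ge p(1-\ln p)$.
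- If $8/(N-1)\le p\le1/2$, then $1-\rho\le1/8\le\omega$.
- If $p\ge1/2$, then $1-\rho\le2(3/4)^{N-3}(1-p)^2\le\omega$.

This proves the theorem. □
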